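\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, fullpage, algorithm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\vv}{\mathbf v}
\newcommand{\frob}{\mathrm F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Exact Recovery in the Hypergraph Stochastic Block Model: A Reduction for the $\sqrt n$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the complexity of exact recovery in the dense $d$-uniform hypergraph stochastic block model, in which $n$ vertices are divided into clusters of equal size $s$. Cole and Zhu recovered the clusters in polynomial time when $s=\Omega(\sqrt n)$, and asked whether hypergraphs allow smaller clusters than graphs do. We show that the exponent $1/2$ is optimal for every $d\geq2$ and all constant edge probabilities $0<q<p\leq1$, under two assumptions. The first is the hypergraphic planted clique conjecture. The second is that a perfect matching hidden among almost $(n/s)^2$ random $s$-sets is hard to find, and we support it with a low-degree lower bound. The main step uses the first assumption only: almost $(n/s)^2$ random cliques can be concealed in a random hypergraph by a correction that depends only on the number of cliques through each vertex.
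\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hardness of hypergraph clustering}
How small can planted clusters be before efficient algorithms stop finding them? In dense random graphs, the known methods need clusters of size about $\sqrt n$, although logarithmic size is enough for exhaustive search \cite{CX}. A $d$-uniform hypergraph carries many more random bits than a graph, so one might hope to do better when $d\geq3$.

Cole and Zhu \cite{CZ} gave a spectral algorithm that reaches size $\Omega(\sqrt n)$ for every fixed $d$. They left open where the barrier lies for $d\geq 3$, naming $\sqrt n$ and $n^{1/d}$ as candidates, and they proposed transferring the evidence for the hardness of planted clique to block models \cite[Section~9]{CZ}. The transfer is a difficulty already for graphs. Kothari, Vempala, Wein and Xu \cite{KVWX} obtained it when many vertices belong to no cluster, and left open the case of a partition.

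\subsection{Three planted models}
Let $G_d(n,q)$ be the random $d$-uniform hypergraph on $[n]$ whose hyperedges appear independently with probability $q$. For a hypergraph $H$ and a set or tuple $K$ of vertices, $H\cup K$ denotes $H$ with all hyperedges inside $K$ added. Throughout, $\CC$ is a partition of $[n]$ into $k$ \emph{clusters} of size $s=n/k$. In recovery problems it is chosen uniformly at random.

\begin{definition}[Hypergraph stochastic block model (HSBM)]
In $H(n,d,\CC,p,q)$, hyperedges appear independently. Those inside a cluster have probability $p$, and all others have probability $q$. An algorithm achieves \emph{exact recovery} if it outputs $\CC$ with probability $1-o(1)$.
\end{definition}

\begin{definition}[Planted matching]
A sample from $PM(n,\CC,M)$ is a list, in random order, of the $k$ clusters and of $M$ independent uniform $s$-subsets of $[n]$.
\end{definition}

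We call a test or algorithm \emph{efficient} if it is computed by randomized circuits of polynomial size. The \emph{advantage} of a test is the absolute difference of its acceptance probabilities under two distributions. The third model is the planted clique, and our first assumption is the usual conjecture about it \cite{ZX,LZ}, stated for circuits and for every constant density.

\begin{conjecture}[Hypergraphic planted clique]\label{conj:clique}
Fix $d\geq2$, $0<q_0<1$ and $0<\eps<1/2$. Let $K$ be a uniform set of $\lfloor n^{1/2-\eps}\rfloor$ vertices. Every efficient test has advantage less than $1/2$ between $G_d(n,q_0)$ and $G_d(n,q_0)\cup K$ for all large $n$.
\end{conjecture}

\begin{conjecture}[Planted matching]\label{conj:matching}
For every $\eps>0$ there is $\delta>0$ such that, for $2\leq s\leq n^{1/2-\eps}$ and $M=\lfloor k^2n^{-\delta}\rfloor$, no efficient algorithm finds $\CC$ from $PM(n,\CC,M)$ with probability $1-o(1)$.
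\end{conjecture}

Planted matching is the planted form of the exact cover problem. Versions with $s$ constant have been studied in \cite{ZK,VY}. We formulate Conjecture~\ref{conj:matching} here, and it has had far less scrutiny than Conjecture~\ref{conj:clique}. It does not involve $d$, $p$ or $q$. It also has polynomial room to spare: we prove in Section~\ref{sec:lower} that low-degree tests cannot even detect the matching once $M\gg k^2n^{-\eps}$.

\subsection{Our results}

\begin{theorem}\label{main}
Assume Conjectures~\ref{conj:clique} and~\ref{conj:matching}. Let $d\geq2$, $0<q<p\leq1$ and $\eps>0$ be constant. If $d\leq s\leq n^{1/2-\eps}$, then no polynomial time algorithm achieves exact recovery in $H(n,d,\CC,p,q)$.
\end{theorem}

Under these assumptions the algorithm of \cite{CZ} has the optimal exponent for every $d$, and no use of the full adjacency tensor can improve it. The theorem concerns exactly the model of \cite{CZ}: the clusters have equal size, they cover all vertices, and no robustness is asked of the algorithm. The case $d=2$, $p=1$ is planted coloring with equal color classes, in the complement graph.

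The precise statement is Theorem~\ref{mainthm}, a reduction from planted matching to the HSBM whose correctness uses only Conjecture~\ref{conj:clique}. Its core is Theorem~\ref{thm:decoys}, which conceals $k^2n^{-\delta}$ cliques of size $s$ in one random hypergraph. For graphs this number is nearly the largest possible, since $\omega(k^2)$ random cliques cover almost every pair.

\subsection{Why planted matchings?}
A direct reduction from planted clique would generate all clusters but one, and let the unknown clique be the last. In a partition this fails, because the last cluster is the complement of the others.

We use planted clique in the opposite way. Given a list from $PM(n,\CC,M)$, we plant a clique on \emph{every} set in it. The result is an HSBM with $M$ extra cliques, which we call \emph{decoys}. If no efficient test notices the decoys, then a recovery algorithm does not notice them either, and it returns the matching.

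The obstacle is that so many decoys are easy to notice. They move small subgraph counts by polynomially many standard deviations, and a recovery algorithm may refuse such an input. We must cancel these effects without knowing which sets are decoys, and without cancelling the effects of the clusters. We show that there is a correction depending only on the number of decoys through each vertex. The reduction knows this number: it is the number of listed sets through the vertex, minus one.

\subsection{Comparison with previous results}
The table lists the closest evidence for a barrier at $s=n^{1/2-\eps}$.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline\hline
Paper & Uniformity & Planted structure & Type of evidence\\
\hline
\cite{HWX} & $d=2$ & One cluster & Reduction from planted clique\\
\cite{KVWX} & $d=2$ & At least $s^{2+\Omega(1)}$ vertices uncovered & Reduction from planted clique\\
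\cite{CX} & $d=2$ & Partition & Failure of a convex relaxation\\
\cite{KVWX} & $d=2$ & Partition, independent labels & Low-degree bound for a related test\\
Theorem~\ref{main} & $d\geq2$ & Partition, equal sizes & Reduction (Conjectures~\ref{conj:clique}, \ref{conj:matching})\\
\hline
\end{tabular}
\end{table}

Reductions for other planted tensor and hypergraph models appear in \cite{BB,LZ}, and further lower bounds for multiple planted cliques appear in \cite{MR,CPR}. We know of no earlier reduction that reaches the exponent $1/2$ for equal clusters covering all vertices with $p,q$ constant.

Several of our tools have predecessors. Theorem~\ref{thm:decoys} is a computationally quiet planting in the sense of \cite{BBKMW}. Section~\ref{sec:cumulants} gives a high-dimensional analogue of the Cornish--Fisher expansion \cite{CF}. The cancellation in Section~\ref{sec:correction} is the one behind Mayer's virial expansion \cite{Mayer}. Section~\ref{sec:tests} adapts the argument of Nagda and Raghavendra \cite{NR}, which builds on the self-reductions of \cite{HS}, that under the planted clique conjecture only the low-degree part of an efficient test contributes to its advantage. We need a version for hypergraphs with side information, and prove it in full.

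\section{The reduction and main results}\label{sec:reduction}

All of $d,p,q,\eps,\delta$ are constant, $d\leq s\leq n^{1/2-\eps}$, and we may assume $\delta\leq\eps<1/2$. Put
\[
\theta=\frac{s}{\sqrt n}\leq n^{-\eps},\qquad \tau=\log^2n,\qquad \sigma=\frac1\tau,\qquad \bar q=\frac qp,\qquad q_0=\frac{\bar q}2 .
\]
A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. We write $a\lesssim b$ for $a\leq(\log n)^{O(1)}b$. Polynomials have bounded degree and are in variables $\lambda_e$ indexed by $e\in\binom{[n]}d$.

Algorithm~\ref{alg} depends on two integer constants $J$ and $t$. It uses polynomials $h_1,\dots,h_n$ of degree at most $J$, defined in Section~\ref{sec:correction}. For each polynomial $\kappa$ of degree at most $2J$ it also uses a distribution $\mu_\kappa$ on vectors $(\xi_e)$, defined in Section~\ref{sec:cumulants}, with $\mu_0=N(0,\nu\sigma^2I)$ for a constant $\nu$. Let
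\[
\pi=\frac{1-\bar q}{1-q_0}\,e^{-\nu\sigma^2/2},
\]
and note that $\pi$ is bounded away from $1$.

\begin{algorithm}[h]
\caption{}\label{alg}
Given a list of $M+k$ subsets of $[n]$, each of size $s$:
\begin{enumerate}
\item Draw $m=2M+n$ independent uniform tuples from $[n]^s$. Discard the first $M$ that have no repeated entry, and abort if there are fewer than $M$. Let $\mathcal L$ consist of the remaining tuples and the input sets.\label{step:list}
\item For each vertex $v$, let $z_v$ be the number of occurrences of $v$ in $\mathcal L$, minus one.
\item Draw $\zeta\sim N(0,I_n)$, put $y=z+\tau\zeta$, and form the polynomial\label{step:kappa}
\[\kappa[y]=-\sum_vy_vh_v-\frac{\tau^2}2\sum_vh_v^2.\]
\item Draw $\xi\sim\mu_{\kappa[y]}$. Let $H_0(\xi)$ omit each hyperedge $e$ independently with probability $\min(1,\pi e^{-\xi_e})$.
\item Draw $H_1\sim G_d(n,q_0)$, and call $\mathcal B(z)=H_0(\xi)\cup H_1$ the \emph{background}.\label{step:background}
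\item Add to $\mathcal B(z)$ a clique on every member of $\mathcal L$. Keep each hyperedge independently with probability $p$, and output the result.\label{step:plant}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{mainthm}
Assume Conjecture~\ref{conj:clique}, and let $M\leq k^2n^{-\delta}$. For every $C>0$ there are constants $J,t$ with the following property. For any $\CC$, run Algorithm~\ref{alg} on $PM(n,\CC,M)$. Then every efficient test, even one that depends on $\CC$, has advantage $O(n^{-C})$ between the output and $H(n,d,\CC,p,q)$.
\end{theorem}

\begin{theorem}\label{thm:decoys}
Assume Conjecture~\ref{conj:clique}, and let $n\leq m\leq3k^2n^{-\delta}$. Let $K_1,\dots,K_m$ be independent uniform tuples in $[n]^s$, and let $z_v$ count the occurrences of $v$ in them. For every $C>0$ there are constants $J,t$ such that every efficient test has advantage $O(n^{-C})$ between
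\[
\mathcal B(z)\cup K_1\cup\dots\cup K_m\qquad\text{and}\qquad G_d(n,\bar q).
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{mainthm} and~\ref{main} from Theorem~\ref{thm:decoys}]
A tuple has a repeated entry with probability at most $\theta^2$, so Step~\ref{step:list} aborts with negligible probability. Up to the order of their entries, the discarded tuples have the same law as the $M$ random input sets. Thus $\mathcal L$ consists of the clusters and of $m$ independent uniform tuples. Here $m\leq3k^2n^{-\delta}$, because $n=k^2\theta^2$.

Each vertex lies in exactly one cluster, so $z$ is the vector in Theorem~\ref{thm:decoys}. The output is therefore obtained from the first hypergraph of that theorem by planting the clusters and keeping each hyperedge with probability $p$. A test that knows $\CC$ can perform these operations itself, and they turn $G_d(n,\bar q)$ into $H(n,d,\CC,p,q)$. This proves Theorem~\ref{mainthm}.

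Suppose now that a polynomial time algorithm achieves exact recovery. Apply Theorem~\ref{mainthm} to the test that runs it and compares its answer with $\CC$. It follows that Algorithm~\ref{alg}, followed by the recovery algorithm, finds the planted matching with probability $1-o(1)$. This holds for every $\delta>0$, contradicting Conjecture~\ref{conj:matching}.
\end{proof}

Sections~\ref{sec:cumulants}--\ref{sec:correctness} prove Theorem~\ref{thm:decoys}. Section~\ref{sec:cumulants} constructs $\mu_\kappa$, Section~\ref{sec:correction} constructs the $h_v$, Section~\ref{sec:tests} draws the consequence of Conjecture~\ref{conj:clique} that we need, and Section~\ref{sec:correctness} adds the decoys one at a time. Since tests are circuits, an asymptotic bound that holds for every efficient test holds uniformly over all circuits of a given polynomial size. We use this without further comment.

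\subsection{Running time}
The algorithm manipulates tensors of bounded order and dimension $\binom nd$, so it runs in polynomial time. The exponent depends on $d,\eps,\delta,C$. Rounding real numbers to $n$ bits changes all probabilities below by negligible amounts, which we suppress.

\section{Random vectors with prescribed cumulants}\label{sec:cumulants}

We want a random vector whose cumulant generating function behaves like that of a Gaussian plus a given polynomial $\kappa$. The Frobenius norm of $\kappa$ will be polynomially large, so we cannot simply reweight a Gaussian. It turns out that only a much smaller norm has to be controlled.

\begin{definition}[Flat norm]
Identify a homogeneous polynomial $\kappa$ of degree $j$ with the symmetric tensor satisfying $\kappa(\lambda)=\langle\kappa,\lambda^{\otimes j}\rangle$, and let $\|\kappa\|_\frob$ be its Frobenius norm. A \emph{flattening} is the matrix obtained by dividing the $j$ indices into two nonempty groups. For $j\geq2$, let $\|\kappa\|_\flat$ be the largest spectral norm of a flattening. For $j=1$, let it be the largest absolute entry. For a general polynomial, take the $\ell_2$ sum of the Frobenius norms, and the maximum of the flat norms, of its homogeneous parts.
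\end{definition}

Symmetrization increases neither norm, so both can be bounded using any tensor that represents $\kappa$. In particular $\|PQ\|_\frob=O(\|P\|_\frob\|Q\|_\frob)$. For $\kappa$ homogeneous of degree $j\geq2$ and a vector $g$, put
\[
\kappa_e=\frac1j\frac{\partial\kappa}{\partial\lambda_e},\qquad \kappa_g=\sum_eg_e\kappa_e,\qquad \hat\kappa=-\frac12\sum_e\kappa_e^2 .
\]
The $\kappa_e$ are the slices of the tensor $\kappa$, and $\sum_e\lambda_e\kappa_e=\kappa$.

\begin{lemma}\label{lem:flat}
Let $\kappa,\kappa'$ be homogeneous of degree $j\geq2$, and let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item $\PP(\|\kappa_g\|_\flat>u\|\kappa\|_\flat)\leq n^{O(1)}e^{-u^2/2}$ for $u>0$.
\item $\|\hat\kappa\|_\flat\leq\|\kappa\|_\flat^2$.
\item $\|\sum_e\kappa_e\otimes\kappa'_e\|_\frob\leq\|\kappa\|_\flat\|\kappa'\|_\frob$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $j=2$, each entry of $\kappa_g$ is Gaussian with variance at most $\|\kappa\|_\flat^2$. For $j\geq3$, a flattening of $\kappa_g$ has the form $\sum_eg_eA_e$. Both $\|\sum_e A_eA_e^\top\|$ and $\|\sum_e A_e^\top A_e\|$ are squared norms of flattenings of $\kappa$. For $a\times b$ matrices with both quantities at most $V$, the Gaussian series bound \cite{Tropp} states that $\PP(\|\sum_e g_eA_e\|>u\sqrt V)\leq(a+b)e^{-u^2/2}$.

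(2) Consider a flattening of $\sum_e\kappa_e\otimes\kappa_e$. Let $L_i$ and $R_i$ be the row and column indices belonging to the $i$th factor. Each factor has at least one index, so after exchanging the factors if necessary, $L_1$ and $R_2$ are nonempty. The flattening is the product
\[
(\kappa_{L_1\,|\,R_1,e}\otimes I_{L_2})\,(I_{R_1}\otimes\kappa_{e,L_2\,|\,R_2}),
\]
where the subscripts of $\kappa$ list row and column indices. Each matrix has norm at most $\|\kappa\|_\flat$.

(3) The tensor is $A^\top A'$, where $A$ and $A'$ are the flattenings of $\kappa$ and $\kappa'$ with the single row index $e$.
\end{proof}

\begin{definition}
For $\kappa$ homogeneous of degree $j$ and an integer $t\geq0$, define a random vector $X_{j,t}(\kappa)$ as follows. Let $X_{1,t}(\kappa)$ be the coefficient vector of $\kappa$. For $j\geq2$, let $X_{j,0}(\kappa)=0$, and for $t\geq1$ let
\begin{equation}\label{eq:recursion}
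X_{j,t}(\kappa)=g+X_{j-1,t}(\kappa_g)+X_{2j-2,\,t-1}(\hat\kappa).
\end{equation}
Here $g$ is standard Gaussian, and the two recursive calls use fresh randomness.
\end{definition}

The recursion terminates, because $(t,j)$ decreases lexicographically. It is suggested by the identity
\[
\E\exp\big(\langle g,\lambda\rangle+\kappa_g(\lambda)+\hat\kappa(\lambda)\big)=\exp\big(\|\lambda\|_2^2/2+\kappa(\lambda)\big).
\]
The next lemma is the rigorous, differentiated form of this identity. We write $\partial_{\kappa'}$ for the derivative in $\kappa$ along $\kappa'$, and $P(\nabla)$ for the differential operator obtained from $P$ by substituting $\partial_e$ for $\lambda_e$. We abbreviate
\[
\eta_t(\kappa)=\|\kappa\|_\flat^t(1+\|\kappa\|_\flat)^{O(1)}.
\]

\begin{lemma}\label{lem:derivative}
Let $X=X_{j,t}(\kappa)$. There is a random linear map $r$, from homogeneous polynomials of degree $j$ to polynomials of bounded degree, such that
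\begin{align*}
\partial_{\kappa'}\E F(X)&=\E\big[(\kappa'+r(\kappa'))(\nabla)F(X)\big],\\
\big(\E\|r(\kappa')\|_\frob^2\big)^{1/2}&\lesssim\eta_t(\kappa)\|\kappa'\|_\frob
\end{align*}
for every $\kappa'$ and every bounded smooth $F$ with bounded derivatives of each order. The map $r$ depends only on $\kappa$ and on the Gaussian vectors defining $X$.
\end{lemma}

\begin{proof}
For $j=1$ take $r=0$. For $j\geq2$ and $t=0$ take $r(\kappa')=-\kappa'$. Otherwise, let $r_1$ and $r_2$ be the maps given by induction for the two calls in \eqref{eq:recursion}. The vector $X$ is a polynomial in $\kappa$ and in Gaussian variables, so we may differentiate under the expectation. Conditionally on $g$, the three summands are independent. Applying the induction hypothesis to translates of $F$ gives
\[
\partial_{\kappa'}\E F(X)=\E\big[\big(\kappa'_g+r_1(\kappa'_g)-S-r_2(S)\big)(\nabla)F(X)\big],\qquad S=\sum_e\kappa_e\kappa_e' .
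\]
The derivative of $\kappa_g$ in $g_e$ is $\kappa_e$. So Gaussian integration by parts and the induction hypothesis give
\[
\E\big[g_e\,\kappa'_e(\nabla)F(X)\big]=\E\big[\big((\lambda_e+\kappa_e+r_1(\kappa_e))\kappa_e'\big)(\nabla)F(X)\big].
\]
Summing over $e$ proves the identity, with
\[
r(\kappa')=r_1(\kappa_g')+\sum_er_1(\kappa_e)\kappa_e'-r_2(S).
\]

We bound the three terms in $L^2$. By Lemma~\ref{lem:flat}(1), $(\E\,\eta_t(\kappa_g)^4)^{1/4}\lesssim\eta_t(\kappa)$. Also $\E\|\kappa_g'\|_\frob^4\leq3\|\kappa'\|_\frob^4$. The Cauchy--Schwarz inequality now handles the first term.

Given $g$, view $r_1$ as an operator into the Hilbert space of square-integrable random polynomials. Its norm is $\lesssim\eta_t(\kappa_g)$, and $r_1\otimes\mathrm{id}$ has the same norm. The second term is the symmetrization of $(r_1\otimes\mathrm{id})(\sum_e\kappa_e\otimes\kappa_e')$, so Lemma~\ref{lem:flat}(3) handles it.

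By Lemma~\ref{lem:flat}(2) and (3), the third term is $\lesssim\eta_{2t-2}(\kappa)\|\kappa\|_\flat\|\kappa'\|_\frob$. This suffices because $2t-1\geq t$.
\end{proof}

Now let $\kappa$ have homogeneous parts $\kappa^{(1)},\dots,\kappa^{(2J)}$ and no constant term. Define $\mu_\kappa$ to be the law of
\[
\xi=\sigma g+\xi',\qquad \xi'=\sigma\sum_{j=1}^{2J}X_{j,t}(\sigma^{-j}\kappa^{(j)}),
\]
where $g$ is standard Gaussian and all summands are independent. At $\kappa=0$, the vector $\xi/\sigma$ is a sum of a constant number $\nu$ of independent standard Gaussian vectors. Given a measurable function $f$ with values in $[0,1]$, put
\begin{equation}\label{eq:Lambda}
F(x)=\E f(x+\sigma g),\qquad \Lambda_\kappa(P)=\E[P(\nabla)F(\xi')].
\end{equation}
Thus $\Lambda_\kappa$ is linear in the polynomial $P$, and $\Lambda_\kappa(1)=\E f(\xi)$.

\begin{theorem}\label{thm:sampler}
Uniformly in $f$, we have $|\Lambda_\kappa(P)|\lesssim\|P\|_\frob$ and
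\begin{equation}\label{eq:pde}
\big|\partial_{\kappa'}\Lambda_\kappa(P)-\Lambda_\kappa(\kappa'P)\big|\lesssim\eta_t(\kappa)\|\kappa'\|_\frob\|P\|_\frob .
\end{equation}
If $\|\kappa\|_\flat\leq n^{-\Omega(1)}$, then $\|\xi'\|_\infty=O(1/\log n)$ except with negligible probability.
\end{theorem}

\begin{proof}
For $P$ homogeneous of degree $j$, we have $P(\nabla)F(x)=\sigma^{-j}\E[f(x+\sigma g)\langle P,\mathrm{He}_j(g)\rangle]$, where $\mathrm{He}_j$ is the Hermite tensor. Since $\E\langle P,\mathrm{He}_j(g)\rangle^2=j!\|P\|_\frob^2$, it follows that $\sup_x|P(\nabla)F(x)|\lesssim\|P\|_\frob$ for every $P$. This gives the first bound. For \eqref{eq:pde}, apply Lemma~\ref{lem:derivative} to each summand of $\xi'$ and to the function $x\mapsto (P(\nabla)F)(\sigma x)$, and estimate the error term in the same way.

Finally, $\xi'/\sigma$ is a sum of boundedly many standard Gaussian vectors and coefficient vectors of linear polynomials. Apply Lemma~\ref{lem:flat} with $u=\log n$. Except with negligible probability, every polynomial in the recursion has flat norm at most $1$, and every Gaussian entry is at most $\log n$ in absolute value.
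\end{proof}

\section{Constructing the correction}\label{sec:correction}

For a $d$-tuple of vertices, let $\lambda(\cdot)$ be the corresponding variable if the vertices are distinct, and $0$ otherwise. For $\vv=(v_1,\dots,v_j)\in[n]^j$ put
\[
w_\vv=\prod_{I\in\binom{[j]}d}\big(1+\lambda(\vv_I)\big).
\]
We will see that $w_\vv(\nabla)$ plants a clique on $\vv$. Adding this clique also changes the polynomial in Step~\ref{step:kappa} by $-\sum_ih_{v_i}$. We choose the $h_v$ so that the two effects cancel on average, while the flat norms stay small.

\begin{definition}[Diagram]
A \emph{diagram} $\Gamma$ is a $d$-uniform hypergraph with a root, no repeated hyperedges, and no isolated vertex except possibly the root. Let $b(\Gamma)$ count its non-isolated vertices. Put
\[
\lambda_v^\Gamma=\E_\phi\prod_{e\in\Gamma}\lambda(\phi(e)),\qquad \lambda^\Gamma=\frac1n\sum_v\lambda_v^\Gamma,
\]
where $\phi$ is a uniform map from the vertices of $\Gamma$ to $[n]$ that sends the root to $v$. A \emph{split} divides the hyperedges into two nonempty classes. Its \emph{size} is $b_1+b_2$, where $b_i$ is the number of vertices covered by the $i$th class.
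\end{definition}

\begin{lemma}\label{lem:diagram}
Let $\Gamma$ be a fixed diagram and $b=b(\Gamma)$. Then $\|\lambda^\Gamma\|_\frob=O(n^{-b/2})$ and $\|\lambda_v^\Gamma\|_\frob=O(n^{-(b-1)/2})$. If $\Gamma$ has at least two hyperedges and every split has size at least $\beta$, then
\[
\Big\|\sum_vy_v\lambda_v^\Gamma\Big\|_\flat=O\big(\|y\|_\infty\, n^{1-\beta/2}\big).
\]
\end{lemma}

\begin{proof}
Represent each polynomial by the tensor in which $\phi$ contributes to the entry $(\phi(e))_{e\in\Gamma}$. An entry determines $\phi$ on the non-isolated vertices up to $O(1)$ choices. Hence $\lambda^\Gamma$ has $O(n^b)$ nonzero entries, each $O(n^{-b})$. If the root is isolated, then $\lambda_v^\Gamma=\lambda^\Gamma$. Otherwise the same count applies to $\lambda_v^\Gamma$ with $b-1$ in place of $b$.

The entries of $\sum_vy_v\lambda_v^\Gamma$ are $O(\|y\|_\infty n^{1-b})$. In the flattening given by a split, each row has $O(n^{b-b_1})$ nonzero entries, and each column has $O(n^{b-b_2})$. The spectral norm is at most the geometric mean of the largest absolute row and column sums, which gives the claim.
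\end{proof}

\begin{lemma}\label{lem:series}
There are formal power series $h_v^\infty$ in $\lambda$, without constant term, such that
\begin{equation}\label{eq:cancel}
\E_{\vv\in[n]^s}\Big[w_\vv\exp\Big(-\sum_{i=1}^sh^\infty_{v_i}\Big)\Big]=1 .
\end{equation}
The degree $j$ part of $h_v^\infty$ is a linear combination of $O_j(1)$ terms $s^{a-1}\lambda_v^\Gamma$, with coefficients that are $O_j(1)$ and independent of $v$. In each term, $2\leq a\leq b(\Gamma)$, and every split of $\Gamma$ has size at least $a+2$.
\end{lemma}

\begin{proof}
Introduce an indeterminate $x_I$ for each $I\in\binom{[s]}d$. We look for power series $c$ and $u_i(v)$ in these indeterminates, without constant terms and with $\sum_vu_i(v)=0$, such that
\begin{equation}\label{eq:marginal}
W=\prod_I\big(1+x_I\lambda(\vv_I)\big)\exp\Big(-c-\sum_iu_i(v_i)\Big)\quad\text{satisfies}\quad\E[W\mid v_i=v]=1
\end{equation}
for all $i\in[s]$ and $v\in[n]$. Monomials $x^\alpha$ correspond to multisets $\alpha$ of sets $I$. Let $V(\alpha)$ be the union of the members of $\alpha$.

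\emph{Existence and uniqueness.} The coefficient of $x^\alpha$ in $W$ is $-c^\alpha-\sum_iu_i^\alpha(v_i)+R^\alpha(\vv)$, where $R^\alpha$ involves only coefficients of $c$ and $u_i$ of lower degree. So \eqref{eq:marginal} has the unique solution
\[
c^\alpha=\E R^\alpha,\qquad u_i^\alpha(v)=\E[R^\alpha\mid v_i=v]-\E R^\alpha .
\]
By induction, $R^\alpha$ depends only on the $v_i$ with $i\in V(\alpha)$, and $u_i^\alpha=0$ for the other $i$.

\emph{Form of the coefficients.} Say that $\Gamma$ \emph{covers} $\alpha$ if some map from its non-isolated vertices onto $V(\alpha)$ carries the hyperedges of $\Gamma$ bijectively to the members of $\alpha$. We claim that $c^\alpha$ and $u_i^\alpha(v)$ are bounded linear combinations of boundedly many $\lambda_v^\Gamma$ with $\Gamma$ covering $\alpha$. For $c^\alpha$ the root is isolated, and for $u_i^\alpha$ it is isolated or maps to $i$.

Indeed, a term of $R^\alpha$ is a product of factors $\lambda(\vv_I)$ with distinct $I$, and of earlier coefficients. Take the hypergraph formed by these $I$. Attach the diagram of each factor $u_l^{\alpha'}(v_l)$ by its root at $l$, and add the diagram of each factor $c^{\alpha'}$ disjointly. No hyperedge is repeated, since $d\geq2$. Averaging over the positions, and dropping isolated vertices other than the root, gives the claim.

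\emph{Cancellation.} Suppose that $\alpha$ can be divided into two nonempty multisets whose unions $V_1,V_2$ share at most one element. Set $x_I=0$ unless $I\subseteq V_1$ or $I\subseteq V_2$; no $I$ lies in both. Let $W_l$ be the solution of \eqref{eq:marginal} that uses only the $x_I$ with $I\subseteq V_l$. It depends only on the positions indexed by $V_l$. Averaging $W_2$ over the positions in $V_2\setminus V_1$ gives $1$, and symmetrically for $W_1$. Hence $W_1W_2$ satisfies \eqref{eq:marginal}. By uniqueness, $c$ and $u_i$ are the sums of the two separate solutions. They contain no mixed monomial, so $c^\alpha=u_i^\alpha=0$.

Consequently, if $\alpha$ contributes and $a=|V(\alpha)|$, then every division of $\alpha$ has $|V_1|+|V_2|\geq a+2$. Every split of a diagram covering $\alpha$ then has size at least $a+2$.

Finally, set every $x_I$ equal to $1$. This is legitimate because the coefficient of $x^\alpha$ has degree $|\alpha|$ in $\lambda$. By symmetry the $u_i$ now coincide, and $h_v^\infty=u_1(v)+c/s$ satisfies \eqref{eq:cancel}. Among the $\alpha$ of degree $j$ with $|V(\alpha)|=a$, there are $O_j(s^{a-1})$ with $1\in V(\alpha)$, and $O_j(s^a)$ in all.
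\end{proof}

Let $h_v$ be the part of $h_v^\infty$ of degree at most $J$. The recursion above computes it in polynomial time.

\begin{theorem}\label{thm:norms}
We have
\[
\|h_v\|_\frob=O(\theta),\qquad \Big\|\sum_vy_vh_v\Big\|_\flat=O\Big(\frac{\|y\|_\infty}k\Big),\qquad \Big\|\sum_vh_v^2\Big\|_\flat=O(\theta^2).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:diagram} to each term. The first bound follows from $s^{a-1}n^{-(b-1)/2}\leq\theta^{a-1}$. In degree at least two, the second follows from $s^{a-1}n^{-a/2}=\theta^a/s\leq1/k$. In degree one, the entries are $O(\|y\|_\infty(s/n)^{d-1})$.

A term of $\sum_vh_v^2$ is a bounded multiple of $s^{a+a'-2}\sum_v\lambda_v^{\Gamma''}$, where $\Gamma''$ is obtained by identifying the roots of two diagrams $\Gamma,\Gamma'$. Every split of $\Gamma''$ has size at least $a+a'$. This is clear for the split that separates $\Gamma$ from $\Gamma'$. Any other split has size at least $a+a'+2$ before the roots are identified, and the identification loses at most $2$. So the flat norm of the term is $O(s^{a+a'-2}n^{1-(a+a')/2})=O(\theta^2)$.
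\end{proof}

We also need a finite form of \eqref{eq:cancel}. For a sequence $(a_j)$, let
\[
\Delta^ja_0=\sum_{i=0}^j(-1)^{j-i}\binom jia_i,\qquad \NN_D(a_\bullet)=\sum_{j=0}^D\binom sj\Delta^ja_0 .
\]
By Newton's formula, $\NN_D(a_\bullet)$ is the value at $s$ of the polynomial that interpolates $a_0,\dots,a_D$. For constant $D$, it is a linear combination of these terms with coefficients $O(n^D)$. Write $\exp_L(x)=\sum_{l\leq L}x^l/l!$.

\begin{lemma}\label{lem:truncate}
Let $D\geq dJ$ and $L\geq J$ be constants, and put
\[
Z_j=\E_{\vv\in[n]^j}\Big[w_\vv\exp_L\Big(-\sum_{i=1}^jh_{v_i}\Big)\Big].
\]
Then $\|\NN_D(Z_\bullet)-1\|_\frob=O(\theta^{J^{1/d}})$.
\end{lemma}

\begin{proof}
Expand the expression in brackets into products of factors $\lambda(\vv_I)$ and $h_{v_i}$. The coefficient of a given product does not depend on $j$. By inclusion--exclusion, $\Delta^jZ_0$ is the contribution of the products that involve every index in $[j]$. These have degree at least $j/d$. Therefore $\NN_D(Z_\bullet)$ agrees with $Z_s$ through degree $J$, and by \eqref{eq:cancel}, $Z_s$ agrees with $1$ through degree $J$.

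Now substitute the diagrams for the $h_{v_i}$ and attach them as in the proof of Lemma~\ref{lem:series}. Each term of $\binom sj\Delta^jZ_0$ becomes $O(s^A)\lambda^\Gamma$, where $A=j+\sum_l(a_l-1)$ and $l$ runs over the attached diagrams. We have $A\leq b(\Gamma)$. To see this, note that the $l$th diagram supplies at least $a_l-1$ new vertices, and at least $a_l$ if its root is isolated. Moreover, each index in $[j]$ either is a non-isolated vertex or carries a diagram with an isolated root.

By Lemma~\ref{lem:diagram}, the term has Frobenius norm $O(\theta^{b(\Gamma)})$. If its degree exceeds $J$, then $b(\Gamma)>J^{1/d}$, since no hyperedge is repeated. There are $O(1)$ terms.
\end{proof}

\section{Efficient tests and planted cliques}\label{sec:tests}

In this section we assume Conjecture~\ref{conj:clique}. We show that the acceptance probability of an efficient test is, to high accuracy, a polynomial of bounded degree in the size of the planted clique. We start by showing that a planted clique cannot make a very rare, efficiently recognizable event common.

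\begin{lemma}\label{lem:rare}
Let $C>0$, and suppose that an efficient test $E$ accepts $G_d(n,q_0)$ with probability at most $n^{-2C-4}$. Let $K'$ be a uniform set of $j\leq n^{1/2-\eps}$ vertices. Then for large $n$, the test accepts $G_d(n,q_0)\cup K'$ with probability at most $n^{-C}$.
\end{lemma}

We use reverse hypercontractivity \cite{MOS} in the following form.\begin{lemma}\label{lem:mos}
Let $(P_u)$ be a reversible Markov semigroup on a finite probability space. Suppose that its Dirichlet form satisfies $\Ent\phi\leq\mathcal E(\phi,\log\phi)$ for all $\phi>0$. Then $\E[1/P_u\phi]\leq(\E\sqrt\phi\,)^{-2}$ for all $u\geq\log4$ and $\phi\geq0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Suppose the conclusion fails for infinitely many $n$. We may assume that $E$ begins by permuting the vertices at random. Put $s_1=\lfloor n^{1/2-\eps/2}\rfloor$ and $\gamma=j/s_1\leq1/4$.

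To form a \emph{child} of a hypergraph $H$, keep each vertex independently with probability $\gamma$, and resample with density $q_0$ every hyperedge containing a vertex that is not kept. Consider the test that accepts $H$ if $E$ accepts at least one of $\lceil n^{2C+3}\rceil$ independent children. A child of $G_d(n,q_0)$ has law $G_d(n,q_0)$, so this test accepts $G_d(n,q_0)$ with probability $O(1/n)$.

Now let $H=G_d(n,q_0)\cup K$ with $|K|=s_1$. Fix $K'\subseteq K$ of size $j$, and condition on $K'$ being the set of kept vertices of $K$. Let $\omega$ record the hyperedges that avoid $K\setminus K'$ and are not contained in $K'$. Each contains a vertex outside $K$, so $\omega$ has independent Bernoulli$(q_0)$ coordinates. Let $\phi(\omega)$ be the probability that $E$ accepts when $K'$ is a clique and the hyperedges meeting $K\setminus K'$ are fresh. Then $\E\sqrt\phi\geq\E\phi>n^{-C}$.

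Let $(P_u)$ be the semigroup in which each vertex outside $K$ resamples, at rate one, the coordinates containing it. These blocks cover all coordinates. Subadditivity of entropy and Jensen's inequality therefore give
\[
\Ent\psi\leq\sum_{v\notin K}\E\Ent_v\psi\leq\sum_{v\notin K}\E\operatorname{Cov}_v(\psi,\log\psi)=\mathcal E(\psi,\log\psi),
\]
where the subscript $v$ means that only the block of $v$ varies.

Given $H$ and $K'$, the child is accepted with probability $P_u\phi(\omega)$, where $u=\log(1/\gamma)$. By Lemma~\ref{lem:mos} and Markov's inequality, this is at least $n^{-2C-1}$ except with probability $1/n$. So with probability at least $1-2/n$ over $H$, it holds for at least half of the sets $K'$. Exactly $j$ vertices of $K$ are kept with probability at least $1/(s_1+1)$, since $j$ is the mode. For such $H$, each child is thus accepted with probability at least $n^{-2C-2}$. Our test has advantage $1-o(1)$, contradicting Conjecture~\ref{conj:clique}.
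\end{proof}

The background depends on the noisy counts $y$, so our tests must also see weak information about each vertex. A \emph{marked hypergraph} is a pair $(H,y)$ with $y\in\R^n$. For $x\in\mathbb Z_{\geq0}^n$, let $\PP^x$ be the law of
\[
\big(G_d(n,q_0)\cup\supp x,\ x+\tau\zeta\big),\qquad\zeta\sim N(0,I_n),
\]
and let $\Q=\PP^0$. We write $\PP^x(T)$ for the expectation of $T$, and identify a test with its acceptance probability.

\begin{lemma}\label{lem:marked}
For every $C$ there is $C'$ such that the following holds for large $n$, with any value $\log n\leq\tau\leq n$. Let $x$ be a random vector with a permutation-invariant law, satisfying $\|x\|_1\leq n^{1/2-\eps}$ and $\|x\|_1-|\supp x|\leq\tau$. If $E$ is efficient and $\Q(E)\leq n^{-C'}$, then $\E_x\PP^x(E)\leq n^{-C}$.
\end{lemma}

\begin{proof}
Let $x'$ be the indicator of $\supp x$. The density of $\PP^x$ with respect to $\PP^{x'}$ has second moment $\exp(\|x-x'\|_2^2/\tau^2)\leq e$. Hence $\PP^x(E)^2\leq e\,\PP^{x'}(E)$, and it suffices to treat the indicator of a uniform $j$-set with $1\leq j\leq n^{1/2-\eps}$. At the cost of a factor $n+1$, we may instead give $x$ independent Bernoulli$(\rho)$ entries, where $\rho=j/n$.

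Define a test $E'$ on unmarked hypergraphs as follows. Draw marks $y_v$ independently from $(1-\rho)N(0,\tau^2)+\rho N(1,\tau^2)$. Let $\rho_v$ be the posterior probability of the second component given $y_v$. Keep $v$ with probability $\min(1,\rho_v/4\rho)$, resample every hyperedge containing a vertex that is not kept, and run $E$.

Except with negligible probability, $|y_v|\leq\tau^2$ for all $v$, and then $\rho_v\leq4\rho$. So if the input has a planted clique containing each vertex independently with probability $4\rho$, then $E'$ accepts with probability $\E_x\PP^x(E)$, up to a negligible error. This clique has at most $n^{1/2-\eps/2}$ vertices except with negligible probability.

The density of the marks with respect to $N(0,\tau^2I)$ has second moment $(1+\rho^2(e^{1/\tau^2}-1))^n\leq2$. So $E'$ accepts $G_d(n,q_0)$ with probability at most $\sqrt{2\Q(E)}$. Now apply Lemma~\ref{lem:rare} to $E'$, with $\eps/2$ in place of $\eps$.
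\end{proof}

Return to $\tau=\log^2n$. Let $\PP_j$ be the mixture of the $\PP^x$ in which $x_v$ counts the occurrences of $v$ in a uniform tuple from $[n]^j$.

\begin{theorem}\label{thm:newton}
For every $C$ there is $D_0$ such that, for every constant $D\geq D_0$ and every efficient test $T$ on marked hypergraphs,
\[
\PP_s(T)=\NN_D(\PP_\bullet(T))+O(n^{-C}).
\]
\end{theorem}

\begin{proof}
Let $\E_v$ average, under $\Q$, over the mark of $v$ and the hyperedges containing $v$. These operators are commuting orthogonal projections. Hence $T=\sum_{A\subseteq[n]}T_A$ is an orthogonal decomposition, where
\[
T_A=\prod_{v\in A}(1-\E_v)\prod_{v\notin A}\E_v\,T .
\]
The function $T_A$ depends only on the marked hypergraph induced on $A$. Also $|T_A|\leq2^{|A|}$, and $\E_vT_A=0$ for $v\in A$. For a large constant $B$, put $T'=\sum_{|A|\leq B}T_A$ and $T''=T-T'$.

Under $\PP_s$, write $S=\supp x$. We have $\PP(s-|S|\geq l)\leq\theta^{2l}$, so $s-|S|\leq\log n$ except with negligible probability. Since $T'$ and $T''$ are polynomially bounded, we may ignore the exceptional event.

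\emph{Step 1: $\PP_s(T'^2)=O(1)$.} Under $\PP^x$, the variables at a vertex outside $S$ have their null law. So $T_A$ and $T_{A'}$ are orthogonal unless $A\setminus S=A'\setminus S$. Given $A\setminus S$, there are at most $s^l$ choices of $A\cap S$ of size $l$. The Cauchy--Schwarz inequality gives
\[
\PP^x(T'^2)\leq(B+1)\sum_{|A|\leq B}s^{|A\cap S|}\,\PP^x(T_A^2).
\]
On $A$, the density of $\PP^x$ with respect to $\Q$ is at most $q_0^{-\binom Bd}\exp(\sum_{v\in A}x_vy_v/\tau^2)$. This is $O(1)$ unless some $|y_v|$ exceeds $\tau\log n$. Thus $\PP^x(T_A^2)=O(\Q(T_A^2))$, up to a negligible error. Finally, $\E s^{|A\cap S|}\leq\sum_{A'\subseteq A}(s^2/n)^{|A'|}\leq2^B$, and $\sum_A\Q(T_A^2)\leq1$.

\emph{Step 2: $\PP_s(T'')=O(n^{-C})$.} Put $n_1=\lceil n^{1-\eps}\rceil$, so that $s\leq n_1^{1/2-\eps/2}$. Given a marked hypergraph $G$ on $[n_1]$, embed it in $[n]$ by a uniform injection, and draw the remaining hyperedges and marks from $\Q$. Let $f(G)$ be the expected value of $T''$ on the result.

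If the image of the injection is $W$, the conditional expectation of $T''$ is the sum of the $T_A$ with $A\subseteq W$ and $|A|>B$. Let $\Q'$ be the null law on $[n_1]$. By Jensen's inequality,
\[
\Q'(f^2)\leq\sum_{|A|>B}\PP(A\subseteq W)\,\Q(T_A^2)\leq(n_1/n)^B .
\]
Define a planted law $\PP'$ on $[n_1]$ by drawing $x$ as in $\PP_s$ and placing its nonzero entries on uniformly chosen distinct vertices of $[n_1]$. The embedding turns $\PP'$ into $\PP_s$. Hence $\PP'(f)=\PP_s(T'')$, and $\PP'(f^2)=O(1)$ by Step~1.

The function $f$ is a signed sum of polynomially many expectations of $T$. By sampling, it can be estimated efficiently to within $n^{-C}$, with negligible failure probability. Let $E$ accept when the estimate exceeds $2n^{-C}$ in absolute value. Up to a negligible error, $\Q'(E)\leq n^{2C}(n_1/n)^B$. If $B$ is large enough in terms of $C$ and $\eps$, then Lemma~\ref{lem:marked} on $n_1$ vertices gives $\PP'(|f|>3n^{-C})=O(n^{-2C})$. The Cauchy--Schwarz inequality now yields $\PP'(|f|)=O(n^{-C})$. We fix such a $B$, with $\eps B\geq C$.

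\emph{Step 3: $\NN_D(\PP_\bullet(T''))=O(n^{-C})$.} Since $\PP_i(T_A)=0$ when $|A|>i$, the differences $\Delta^j\PP_0(T'')$ vanish for $j\leq B$. For $B<j\leq D$, the signed measure $\Delta^j\PP_0$ has density
\[
\E_{\vv\in[n]^j}\sum_{I\subseteq[j]}(-1)^{j-|I|}\ell_{x(\vv_I)}
\]
with respect to $\Q$. Here $x(\vv_I)$ counts occurrences in $\vv_I$, and $\ell_x=d\PP^x/d\Q$. A direct computation gives
\[
\Q(\ell_x\ell_{x'})=q_0^{-\binom{|\supp x\,\cap\,\supp x'|}d}\,e^{\langle x,x'\rangle/\tau^2}.
\]
Expand the squared norm of the density using independent tuples $\vv,\vv'$. If some $v_i$ does not occur in $\vv'$, then adding $i$ to $I$ leaves this expression unchanged, and the alternating sum vanishes. The remaining event has probability at most $(j/n)^j$. So the density has norm $O(n^{-j/2})$ in $L^2(\Q)$, and $\binom sj\Delta^j\PP_0(T'')=O(\theta^j)=O(n^{-C})$.

\emph{Step 4: $\PP_s(T')=\NN_D(\PP_\bullet(T'))+O(n^{-C})$.} Let $|A|\leq B$. The alternating sum defining $\Delta^j\PP_0(T_A)$ vanishes unless all $j$ entries of $\vv$ lie in $A$. So $|\Delta^j\PP_0(T_A)|\leq2^B(2B/n)^j$ for every $j$. By Newton's formula, the error is at most
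\[
O(n^B)\sum_{j>D}(2Bs/n)^j=O(n^{B-D/2}).
\]
Take $D_0=2(B+C)$. Steps 2--4 together prove the theorem.
\end{proof}

\section{Proof of the reduction's correctness}\label{sec:correctness}

We now prove Theorem~\ref{thm:decoys}. Put $C_1=C+2$, and choose integer constants in the following order:
\[
\eps J^{1/d}\geq C_1+1,\qquad D\geq\max(dJ,D_0),\qquad L\geq\max\Big(J,\frac{D+C_1+1}\eps\Big),\qquad t\geq\frac{D+C_1+2}\delta .
\]
Here $D_0$ is given by Theorem~\ref{thm:newton} for the exponent $C_1$.

For $0\leq i\leq m$, let $z^{(i)}$ count the occurrences of vertices in $K_1,\dots,K_i$, and put
\[
H^{(i)}=\mathcal B(z^{(i)})\cup K_1\cup\dots\cup K_i .
\]
Each $z^{(m)}_v$ is binomial with mean $m/k\leq3kn^{-\delta}$, and $kn^{-\delta}\geq\sqrt n$. So except with negligible probability, $\|z^{(i)}\|_\infty\leq6kn^{-\delta}$ for all $i$. We work on this event.

Every $\kappa$ used below has the form $-\sum_v(z_v+u\zeta_v)h_v-\frac{u^2}2\sum_vh_v^2$, with $\|z\|_\infty=O(kn^{-\delta})$ and $0\leq u\leq\tau$. By Theorem~\ref{thm:norms},
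\begin{equation}\label{eq:small}
\|\kappa\|_\flat\lesssim n^{-\delta}(1+\|\zeta\|_\infty).
\end{equation}
Hence the factor $\eta_t(\kappa)$ in \eqref{eq:pde} is $\lesssim n^{-\delta t}$ in mean square over $\zeta$.

\subsection{The background without decoys}

\begin{lemma}\label{lem:start}
The total variation distance between $H^{(0)}$ and $G_d(n,\bar q)$ is $O(n^{-C_1})$.
\end{lemma}

\begin{proof}
For any test $T$, define $\Lambda$ by \eqref{eq:Lambda} with $f(\xi)=\E\,T(H_0(\xi)\cup H_1)$. For $0\leq u\leq\tau$, let $\kappa(u)=-u\sum_v\zeta_vh_v-\frac{u^2}2\sum_vh_v^2$. By \eqref{eq:pde},
\[
\frac d{du}\E_\zeta\Lambda_{\kappa(u)}(1)=-\sum_v\E_\zeta\big[\zeta_v\Lambda_{\kappa(u)}(h_v)+u\Lambda_{\kappa(u)}(h_v^2)\big],
\]
up to an error $\lesssim n^{1-\delta t}$. The derivative of $\kappa(u)$ in $\zeta_v$ is $-uh_v$. So Gaussian integration by parts and \eqref{eq:pde} show that each summand has absolute value $\lesssim n^{-\delta t}$. Integrating over $u$ gives $\E\,T(H^{(0)})=\Lambda_0(1)+O(n^{-C_1})$.

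When $\xi\sim\mu_0$, the hyperedges of $H_0(\xi)\cup H_1$ are independent. Each is absent with probability $(1-q_0)\,\E\min(1,\pi e^{-\xi_e})$. This differs negligibly from $(1-q_0)\pi e^{\nu\sigma^2/2}=1-\bar q$.
\end{proof}

\subsection{Adding one decoy}

\begin{lemma}\label{lem:step}
For every efficient test $T$, uniformly in $i<m$,
\[
\E\,T(H^{(i+1)})=\E\,T(H^{(i)})+O(n^{-C_1}).
\]
\end{lemma}

\begin{proof}
Condition on $K_1,\dots,K_i$, and write $z=z^{(i)}$. Define an efficient test $U$ on marked hypergraphs $(H,y)$ as follows. It draws $\xi\sim\mu_{\kappa[z+y]}$, and runs $T$ on $H_0(\xi)\cup H\cup K_1\cup\dots\cup K_i$. By construction,
\[
\PP_0(U)=\E\,T(H^{(i)}),\qquad \PP_s(U)=\E\,T(H^{(i+1)}).
\]
By Theorem~\ref{thm:newton}, it remains to compute $\PP_j(U)$ for $j\leq D$.

Define $F$ and $\Lambda$ by \eqref{eq:Lambda} with
\[
f(\xi)=\E\,T\big(H_0(\xi)\cup H_1\cup K_1\cup\dots\cup K_i\big).
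\]
For $\vv\in[n]^j$, define $F_\vv$ in the same way as $F$, but with an extra clique on $\vv$. Put $\kappa=\kappa[z+\tau\zeta]$ and $\kappa'=-\sum_{l\leq j}h_{v_l}$. Then $\PP_j(U)$ is the average over $\vv$ and $\zeta$ of $\E F_\vv(\xi')$, where $\xi'$ is drawn with parameter $\kappa+\kappa'$.

\emph{Planting is a differential operator.} Let $\psi(x)=\E\min(1,\pi e^{-x-\sigma g})$ for $x\in\R$ and $g\sim N(0,1)$. The function $F$ is multi-affine in the absence probabilities $\psi(\xi'_e)$, and $F_\vv$ is obtained by setting these to zero for the hyperedges inside $\vv$. Since $\pi$ is bounded away from $1$, for $|x|=o(1)$ the function $\psi$ and its derivatives of bounded order differ negligibly from those of $\pi e^{\sigma^2/2}e^{-x}$. So for each fixed $l\geq1$, the operator $(1+d/dx)^l$ maps $\psi$ to a negligible function there, while it fixes constants. It follows that $F_\vv-w_\vv(\nabla)F$ is negligible wherever $\|\xi'\|_\infty=o(1)$. By \eqref{eq:small} and Theorem~\ref{thm:sampler}, up to a negligible error,
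\begin{equation}\label{eq:plant}
\PP_j(U)=\E_\vv\E_\zeta\,\Lambda_{\kappa+\kappa'}(w_\vv).
\end{equation}

\emph{Changing the counts is a differential operator.} For $0\leq u\leq1$, let
\[
\Phi(u)=\E_\zeta\,\Lambda_{\kappa+u\kappa'}\big(w_\vv\exp_L((1-u)\kappa')\big).
\]
We have $\|w_\vv\|_\frob=O(1)$ and $\|\kappa'\|_\frob=O(\theta)$. By \eqref{eq:pde}, up to an error $\lesssim n^{-\delta t}$,
\[
\Phi'(u)=\frac{(1-u)^L}{L!}\,\E_\zeta\,\Lambda_{\kappa+u\kappa'}\big(w_\vv(\kappa')^{L+1}\big).
\]
The right side has absolute value $\lesssim\theta^{L+1}$. Hence $\Phi(1)=\Phi(0)+O(n^{-D-C_1})$. Averaging over $\vv$ and using \eqref{eq:plant}, we get
\[
\PP_j(U)=\E_\zeta\,\Lambda_\kappa(Z_j)+O(n^{-D-C_1})\qquad(j\leq D),
\]
with $Z_j$ as in Lemma~\ref{lem:truncate}.

\emph{The two operators cancel.} The map $\NN_D$ is linear with coefficients $O(n^D)$. So Theorem~\ref{thm:newton} gives
\[
\PP_s(U)=\E_\zeta\,\Lambda_\kappa\big(\NN_D(Z_\bullet)\big)+O(n^{-C_1}).
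\]
By Lemma~\ref{lem:truncate} and the bound $|\Lambda_\kappa(P)|\lesssim\|P\|_\frob$, replacing $\NN_D(Z_\bullet)$ by $1$ costs $O(n^{-C_1})$. Finally, $\E_\zeta\Lambda_\kappa(1)=\PP_0(U)$.
\end{proof}

Since $m\leq3n^2$, summing Lemma~\ref{lem:step} over $i$ and adding Lemma~\ref{lem:start} gives total advantage $O(n^{2-C_1})=O(n^{-C})$. This proves Theorem~\ref{thm:decoys}, and with it Theorems~\ref{mainthm} and~\ref{main}.

\section{Lower bounds for planted matching}\label{sec:lower}

We end with evidence for Conjecture~\ref{conj:matching}. Let $\PP$ be the law of $PM(n,\CC,M)$ with $\CC$ uniform, and let $\Q$ be the law of $M+k$ independent uniform $s$-sets. A statistic has \emph{degree at most $D$} if it is a sum of functions that each depend on at most $D$ of the listed sets. These functions are otherwise arbitrary, so the class contains all polynomials of degree $D$ in the incidence matrix.

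\begin{theorem}\label{thm:lowdeg}
Let $s\leq n^{1/2-\eps}$ and $M\gg k^2\theta$. Every statistic $f$ of degree at most $1/\theta$ satisfies
\[
|\PP(f)-\Q(f)|=o\Big(\sqrt{\operatorname{Var}_\Q f}\Big).
\]
\end{theorem}

In particular, for $M=\lfloor k^2n^{-\delta}\rfloor$ with any $\delta<\eps$, statistics of degree $n^\eps$ fail to separate the two laws. For constant $s$ the condition reads $M\gg k^{3/2}$, in agreement with the scale of the detection threshold in \cite{VY}.

\begin{proof}
Let $f=\sum_Af_A$ be the Hoeffding decomposition under $\Q$, where $A$ runs over sets of positions in the list. Let $|A|=j\geq1$. The conditional expectation of $f_A$ under $\PP$ is zero unless every position in $A$ holds a cluster, which has probability at most $(k/(M+k))^j$. In that case the $j$ sets are uniform conditioned on being disjoint. Two independent sets meet with probability at most $\theta^2$. So for $j\leq1/\theta$, the conditioning event has $\Q$-probability at least $1/2$.

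Let $\chi_A$ indicate that the sets in positions $A$ are disjoint, and put $g_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\chi_B$. By orthogonality, $\Q(f_A\chi_A)=\Q(f_Ag_A)$. We have $|g_A|\leq2^j$, and $g_A=0$ if one of the sets meets none of the others. Otherwise their intersection graph contains a forest with at least $j/2$ edges. There are at most $j^j$ forests on $j$ vertices, and one with $l$ edges is present with probability at most $\theta^{2l}$. Thus $\Q(g_A^2)\leq(4j\theta)^j$. By the Cauchy--Schwarz inequality,
\[
\frac{|\PP(f)-\Q(f)|^2}{\operatorname{Var}_\Q f}\leq4\sum_{j\geq1}\binom{M+k}j\Big(\frac k{M+k}\Big)^{2j}(4j\theta)^j\leq4\sum_{j\geq1}\Big(\frac{4ek^2\theta}M\Big)^j=o(1).\qedhere
\]
\end{proof}

Planted matching is noiseless, so low-degree evidence must be weighed against algebraic methods. The matching solves a system of $n$ linear equations, one for each vertex. When $\delta<\eps$, this system has more than $n^{1+\eps}$ unknowns, so Gaussian elimination does not determine the solution. A random choice of $n$ unknowns contains all $k$ clusters with probability at most $(n/M)^k$.

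We have not derived Conjecture~\ref{conj:matching} from Conjecture~\ref{conj:clique}. Whether the planted clique conjecture alone implies Theorem~\ref{main} remains open, as does the range $n^{1/2-o(1)}\leq s=o(\sqrt n)$. By Theorem~\ref{mainthm}, a single reduction to planted matching would settle the first question for every $d$, $p$ and $q$ at once.

\begin{thebibliography}{99}

\bibitem{BBKMW}
A.~S. Bandeira, J.~Banks, D.~Kunisky, C.~Moore, and A.~S. Wein.
Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs.
In \emph{Conference on Learning Theory}, 2021.

\bibitem{BB}
M.~Brennan and G.~Bresler.
Reducibility and statistical-computational gaps from secret leakage.
In \emph{Conference on Learning Theory}, 2020.

\bibitem{CX}
Y.~Chen and J.~Xu.
Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices.
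\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{CPR}
I.~Choi, P.~Patil, and A.~Rinaldo.
On statistical-computational gaps in graph combinatorial testing problems.
arXiv:2610.41995, 2026.

\bibitem{CZ}
S.~Cole and Y.~Zhu.
Exact recovery in the hypergraph stochastic block model: a spectral algorithm.
\emph{Linear Algebra and its Applications}, 593, 2020. arXiv:1811.06931.

\bibitem{CF}
E.~A. Cornish and R.~A. Fisher.
Moments and cumulants in the specification of distributions.
\emph{Revue de l'Institut International de Statistique}, 5, 1938.

\bibitem{HWX}
B.~Hajek, Y.~Wu, and J.~Xu.
Computational lower bounds for community detection on random graphs.
In \emph{Conference on Learning Theory}, 2015.

\bibitem{HS}
S.~Hirahara and N.~Shimizu.
Planted clique conjectures are equivalent.
In \emph{ACM Symposium on Theory of Computing}, 2024.

\bibitem{KVWX}
P.~K. Kothari, S.~S. Vempala, A.~S. Wein, and J.~Xu.
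Is planted coloring easier than planted clique?
In \emph{Conference on Learning Theory}, 2023.

\bibitem{LZ}
Y.~Luo and A.~R. Zhang.
Tensor clustering with planted structures: statistical optimality and computational limits.
\emph{Annals of Statistics}, 50, 2022.

\bibitem{Mayer}
J.~E. Mayer and M.~Goeppert Mayer.
\emph{Statistical Mechanics}. Wiley, 1940.

\bibitem{MR}
M.~Mosievskiy and L.~Reyzin.
Multiple planted structures below $\sqrt n$: an SoS integrality gap and an SQ lower bound.
arXiv:2604.07278, 2026.

\bibitem{MOS}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen.
On reverse hypercontractivity.
\emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem{NR}
A.~Nagda and P.~Raghavendra.
On optimal distinguishers for planted clique.
arXiv:2505.01990, 2025.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12, 2012.

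\bibitem{VY}
L.~Villani and D.~Yang.
Planted matchings in random hypergraphs.
arXiv:2612.05323, 2026.

\bibitem{ZK}
L.~Zdeborov\'a and F.~Krzakala.
Quiet planting in the locked constraint satisfaction problems.
\emph{SIAM Journal on Discrete Mathematics}, 25, 2011.

\bibitem{ZX}
A.~Zhang and D.~Xia.
Tensor SVD: statistical and computational limits.
\emph{IEEE Transactions on Information Theory}, 64, 2018.

\end{thebibliography}

\end{document}
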